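# Lifelong Hebbian dreaming: the exact data cost of sleeping every night

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning; Sleeping phenomena; Sample complexity; Hopfield model; Free probability

## Abstract

The theory of the dreaming Hopfield model describes a network that learns once and sleeps once. We study a network that does both forever. Each day it adds to its couplings the Hebbian matrix of new archetypes, each seen through $M$ noisy examples. Each night it may apply an essentially arbitrary function to the eigenvalues of its couplings. Each morning it must recall the $\alpha N$ archetypes of the last $d$ days. We determine the optimal one-step recall error over all such sleep protocols. It decays as $e^{-MI+o(M)}$, where the rate $I$ is explicit and depends on the load and the retention time only through

$$\kappa_d(\alpha)=\max\Big\{1-2\alpha+\frac{\alpha}{d},\ \frac{1-\alpha}{d}\Big\}.$$

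There is therefore a transition at half a pattern per neuron. Below it, lifelong learning needs only a bounded factor more data than learning once. Above it, the factor grows linearly with $d$.

We also prove that the usual dreaming flow loses its efficiency when it is repeated: for $d\ge2$, every sleep rule that preserves the order of the eigenvalues has rate zero, at every load. Optimal sleep thus saves a fraction of the dataset that tends to 100% as the target error vanishes. Finally, we give an explicit rule, the same every night, that is asymptotically optimal for $\alpha<1/2$ and large $d$, and whose storage guarantee holds for arbitrary structured data at finite size.

## 1. Introduction

How many examples does a neural network need if it has to keep learning for its whole life, and has only sleep to keep its synapses in order? Agliari, Alemanno, Aquaro, Barra, Durante, and Kanter (2024) addressed the case of a single day followed by a single night. Their "Learning and Dreaming" (LaD) network builds a Hebbian matrix from noisy examples and then runs the flow $dJ/dt=(J-J^2)/(1+t)$. By replica-symmetric calculations and simulations they found that sleep can save about 90% of the training set, and they suggested that this helps to explain the frugality of biological learning. They also pointed out that their mechanism treats all memories alike, whereas consolidation should single out the recent ones.

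This suggestion needs a theory of repeated sleep. From the second day on, new Hebbian traces are added to couplings that have already been reshaped, and the earlier examples are no longer available. Two lines of work come close to this setting.

The first concerns a single sleep. Following the unlearning proposals of Crick and Mitchison (1983) and Hopfield, Feinstein, and Palmer (1983), the dreaming kernel (Dotsenko, Yarunin, & Dorotheyev, 1991; Fachechi, Agliari, & Barra, 2019) interpolates between Hebb's rule and the projection rule (Kanter & Sompolinsky, 1987; Personnaz, Guyon, & Dreyfus, 1985). Its capacity was recently analyzed by Stojnic (2026), and its retrieval has been related to its spectrum (Agliari, Duarte Mourão, Fachechi, & Vivo, 2026; Agliari, Fachechi, & Luongo, 2024). Benedetti, Carillo, Marinari, and Mézard (2024) observed that classical unlearning also acts mainly on the eigenvalues.

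The second concerns *palimpsests*, which forget old memories to make room for new ones (Mézard, Nadal, & Toulouse, 1986; Parisi, 1986). Alternating phases of learning and unlearning were simulated by Christos (1996) and by Marinari, Rossi, and Zamponi (2026). The latter find that, with bounded synapses and a 2% error tolerance, dreaming raises the number of retained patterns from about $0.04N$ to about $0.14N$.

These works evaluate particular rules. Here we optimize over all rules that act on the spectrum, in the regime of endlessly repeated days and nights, and obtain matching upper and lower bounds on the number of examples. No replica ansatz is used. The lower bounds rest on a rigidity property of Hebbian updates (Lemma 2), which turns the problem into a count of dimensions.

Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs, apart from a central limit theorem that is deferred to Appendix A.

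## 2. The lifelong learning and dreaming network

We use the dataset of Agliari, Alemanno, et al. (2024), spread over time. Fix a load $\alpha\in(0,1)$ and a retention time $d\ge1$, and set $\delta=\alpha/d$. On each day $n=1,2,\dots$ the network meets $b=\lfloor\delta N\rfloor$ new archetypes $\xi^\mu\in\{-1,1\}^N$, independent and uniform. Each is seen through $M$ examples with entries $\xi_i^\mu\chi_i^{\mu,a}$, where the $\chi_i^{\mu,a}$ are independent signs of mean $r\in(0,1]$. Put

$$\rho=\frac{1-r^2}{Mr^2},\qquad \Gamma=r^2(1+\rho),\qquad x_i^\mu=\frac{\xi_i^\mu}{M\sqrt\Gamma}\sum_{a=1}^M\chi_i^{\mu,a},\qquad W_n=\frac1N\sum_{\mu\in\text{day }n}x^\mu(x^\mu)^{\mathsf T}.$$

The class means $x^\mu$ have independent, symmetric, bounded entries of variance one.

We recall the standard large-$N$ description (Anderson, Guionnet, & Zeitouni, 2010, Section 5.4; Bai & Silverstein, 2010). The norm $\|W_n\|$ has bounded moments and tends to $(1+\sqrt\delta)^2<4$. Normalized traces of polynomials in the $W_n$ converge, in probability and in mean, to those of freely independent elements $w_n$ of a von Neumann algebra with a faithful normal tracial state $\tau$. Each $w_n$ has the Marchenko–Pastur law with mean and variance $\delta$. This law has an atom of mass $1-\delta$ at zero and a density on $[(1-\sqrt\delta)^2,(1+\sqrt\delta)^2]$.

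We write $p_n$ for the support projection of $w_n$. It represents the span of the data of day $n$, and $\tau(p_n)=\delta$. We also write $\|y\|_2^2=\tau(y^*y)$, and $W^*(\cdot)$ for the von Neumann algebra generated by the given elements.

**Definition 1.** A *sleep protocol* is a sequence $f=(f_n)$ of locally bounded Borel functions $\mathbb R\to\mathbb R$. Starting from $J_0=0$, the couplings evolve by

$$H_n=J_{n-1}+W_n\quad\text{(day)},\qquad J_n=f_n(H_n)\quad\text{(night)}.\tag{1}$$

The limiting objects are $h_n=j_{n-1}+w_n$ and $j_n=f_n(h_n)$, with $j_0=0$. We require $f_n$ to be continuous almost everywhere for the law of $h_n$. The protocol may depend on $\alpha,d,M,r$, but not on $N$ or on the realization of the data. It is *order-preserving* if every $f_n$ is nondecreasing.

**Remark 1.** The LaD network is $J_1$ with $f_1(\lambda)=(1+t)\lambda/(1+t\lambda)$ for $\lambda\ge0$. Repeating this rule, with any sleeping times, gives an order-preserving protocol. So does every flow $dJ/dt=F(t,J)$ with a scalar, locally Lipschitz $F$, because solutions of a scalar differential equation cannot cross. Weight decay and day-dependent positive learning rates are absorbed by rescaling the $f_n$.

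In the configuration $\sigma$, neuron $i$ feels the field $\varphi_i(\sigma)=\sum_{k\ne i}(J_n)_{ik}\sigma_k$. It updates to $\operatorname{sign}(\varphi_i(\sigma)+\zeta/\beta)$, where $\zeta$ is an independent noise with a symmetric density. We measure recall by the fraction of neurons that one update moves away from the archetype, which the network has never seen.

**Definition 2.** For an archetype $\xi$ of day $l\le n$, let

$$e_{n,l}=\lim_{\beta\to\infty}\lim_{N\to\infty}\mathbb P\big(\xi_i(\varphi_i(\xi)+\zeta/\beta)<0\big).$$

These limits exist by Proposition 1 below. The *lifelong error* of a protocol is

$$\mathcal E(f,M)=\limsup_{n\to\infty}\ \max_{n-d<l\le n}e_{n,l}.$$

Let $\mathcal E^*(M)$ be its infimum over all protocols, and $\mathcal E^\uparrow(M)$ its infimum over order-preserving ones. The minimal dataset sizes $M_c(\varepsilon)$ and $M_c^\uparrow(\varepsilon)$ are the least $M$ for which the respective infimum is at most $\varepsilon$, or $+\infty$ if there is none.

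## 3. Main results

### 3.1. Dataset saving

For $0<r<1$ and $0<\kappa\le1$ define

$$I(r,\kappa)=\max_{\theta\ge0}\Big[-\log(\cosh\theta-r\sinh\theta)-\frac{(1-r^2)(1-\kappa)}{2\kappa}\,\theta^2\Big],\tag{2}$$

and set $I(r,0)=0$. This function is continuous and strictly increasing in $\kappa$. At $\kappa=1$ it equals $-\frac12\log(1-r^2)$, the error exponent of a majority vote among the examples. As $r\to0$, $I(r,\kappa)\sim\kappa r^2/2$.

**Theorem 1.** *Let $0<\alpha<1$, $d\ge1$ and $0<r<1$, and set*

$$\kappa_d(\alpha)=\begin{cases}1-2\alpha+\alpha/d,&\alpha\le1/2,\\[2pt](1-\alpha)/d,&\alpha\ge1/2.\end{cases}\tag{3}$$

*Then*

$$\lim_{M\to\infty}-\frac1M\log\mathcal E^*(M)=I\big(r,\kappa_d(\alpha)\big),\qquad\text{and}\qquad M_c(\varepsilon)\sim\frac{\log(1/\varepsilon)}{I(r,\kappa_d(\alpha))}\quad\text{as }\varepsilon\to0.$$

For $d=1$ we get $\kappa_1=1-\alpha$. The projection rule attains this value, so the long sleep of the LaD network has the optimal exponent when there is only one day to remember. With two or more days the situation is different.

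**Theorem 2.** *Let $0<\alpha<1$, $d\ge2$ and $0<r<1$. Then*

$$\lim_{M\to\infty}\frac1M\log\mathcal E^\uparrow(M)=0.$$

*Consequently the saving $S(\varepsilon)=1-M_c(\varepsilon)/M_c^\uparrow(\varepsilon)$ of optimal sleep over the best order-preserving sleep tends to $1$ as $\varepsilon\to0$.*

### 3.2. Phase diagram

For small $r$, lifelong learning multiplies the dataset size of the one-day problem by $(1-\alpha)/\kappa_d(\alpha)$. Table 1 shows the two phases.

**Table 1.** The factor $(1-\alpha)/\kappa_d(\alpha)$.

| Load | $d=2$ | $d=10$ | $d=100$ | $d\to\infty$ |
|---|---|---|---|---|
| $\alpha=0.25$ | 1.20 | 1.43 | 1.49 | 1.5 |
| $\alpha=0.45$ | 1.69 | 3.79 | 5.26 | 5.5 |
| $1/2\le\alpha<1$ | 2 | 10 | 100 | $\infty$ |

The same boundary governs perfect data, $r=1$, if we ask for a positive stability in the sense of Gardner (1988). Let $V_n$ be the limit of $N^{-1}\sum_{i\ne k}(J_n)_{ik}^2$. Call a stability $\gamma>0$ *sustainable* if, for every $\varepsilon>0$, some protocol has

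$$V_n>0,\qquad\limsup_{N\to\infty}\mathbb P\big(\xi_i\varphi_i(\xi)\le\gamma\sqrt{V_n}\big)\le\varepsilon$$

for all large $n$ and all archetypes of the last $d$ days.

**Corollary 1.** *For $r=1$, the stability $\gamma$ is sustainable if $\gamma^2/(1+\gamma^2)<\kappa_d(\alpha)$, and is not sustainable if $\gamma^2/(1+\gamma^2)>\kappa_d(\alpha)$. The critical load is therefore $1/(1+\gamma^2)$ for $d=1$, and tends to exactly half of this value as $d\to\infty$.*

The picture behind (3) is as follows. Accurate recall needs a *pool* of $\kappa N$ eigendirections that are orthogonal to all the recent data. New data use up the pool, so it must be refilled from a *reserve* of directions that have been kept orthogonal to the latest days. The reserve still overlaps older memories, so it has to share their eigenvalue, away from the pool. A Hebbian update then acts on the two eigenspaces separately. It spoils $\delta N$ directions of the reserve and $\min(\delta,\kappa)N$ directions of the pool. Summing over the retention time gives

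$$\kappa+(d-1)\min(\delta,\kappa)\le1-\alpha,\tag{4}$$

which is equivalent to $\kappa\le\kappa_d(\alpha)$.

### 3.3. An explicit rule for arbitrary datasets

Choose $L>0$, $q\in(0,1)$ and an integer $D\ge d$, and set

$$R=\frac{L}{1-q},\qquad y=2Rq^D,\qquad\Lambda=\frac{16R^2}{(1-q)y}.$$

Let $\langle\lambda\rangle$ be the distance from $\lambda$ to $\{0,\Lambda\}$, and use every night the function

$$f(\lambda)=\begin{cases}\Lambda+q\langle\lambda\rangle,&\langle\lambda\rangle>y,\\0,&\langle\lambda\rangle\le y.\end{cases}\tag{5}$$

The offset $\langle\lambda\rangle$ records how recently a mode was excited. Sleep consolidates the recently excited modes, lets their offsets decay, and erases the modes whose offsets have expired, however strong those modes are. This is a selective consolidation of the kind that Agliari, Alemanno, et al. (2024) called for.

**Theorem 3.** *(a) Fix $N$, and let $W_1,W_2,\dots$ be any positive semidefinite matrices of rank at most $b$ and norm at most $L$. Under (1) and (5), for every $n$ there is an orthogonal projector $P_n$ such that*

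$$\operatorname{rank}P_n\le2bD,\qquad\Big\|\frac{J_n}{\Lambda}-P_n\Big\|\le q^{D},\qquad\|(1-P_n)W_l(1-P_n)\|\le\frac{8Lq^{D-d+1}}{(1-q)^2}$$

*for each of the last $d$ days $l$.*

*(b) On the random dataset with $\alpha<1/2$ and $0<r<1$, take $L=4$, $D=d$ and $q=q(M)$ small enough. Then $\mathcal E(f,M)\le\exp[-MI(r,1-2\alpha)+o(M)]$.*

Part (a) makes no statistical assumption and holds for an unlimited lifetime. It does not need exponentially separated scales either. If $d,L\le N$, take $D=d+\lceil\theta d\rceil$ and $q^{D-d}=N^{-c}$ for fixed $\theta>0$ and $c>3$. The errors are then $O(N^{3-c})$, and the dynamic range $\Lambda/y$ is polynomial in $N$.

## 4. Analytical results

We use three facts from free probability. The symbol $\wedge$ denotes the projection onto the intersection of two ranges, and $\vee$ the projection onto their closed span.

**(F1)** If $y,y'$ are free and self-adjoint, then $\lambda$ is an atom of the law of $y+y'$ if and only if $\lambda$ is the sum of an atom of $y$ and an atom of $y'$ whose masses add up to more than $1$. Its mass is then that sum minus $1$ (Bercovici & Voiculescu, 1998, Theorem 7.4).

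**(F2)** If $e,e'$ are free projections, then $\tau(e\wedge e')=(\tau(e)+\tau(e')-1)_+$. This is (F1) at $\lambda=2$.

**(F3)** Let $\mathcal D\subset\mathcal A$ and $\mathcal B$ be von Neumann subalgebras, with $\mathcal B$ free from $\mathcal A$. Then the trace-preserving conditional expectation $E_{\mathcal A}$ maps $W^*(\mathcal D,\mathcal B)$ into $\mathcal D$.

To see (F3), note that $W^*(\mathcal D,\mathcal B)$ is densely spanned by $\mathcal D$ and by alternating products of centered elements with at least one factor from $\mathcal B$. Freeness makes these products orthogonal to $\mathcal A$. This is the Markov property that underlies the work of Biane (1998).

### 4.1. Reduction to three observables

Put $j_n^\circ=j_n-\tau(j_n)$ and, for $l\le n$,

$$V_n=\tau\big((j_n^\circ)^2\big),\qquad a_{n,l}=\frac{\tau(j_n^\circ w_l)}{\delta},\qquad v_{n,l}=\frac{\tau\big((j_n^\circ-a_{n,l})^2w_l\big)}{\delta}.$$

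These are the squared row norm of the couplings, the signal of day $l$, and its crosstalk. Since $w_l$ has variance $\delta$, the Cauchy–Schwarz inequality gives

$$a_{n,l}^2\le V_n/\delta.\tag{6}$$

Below, $\bar\chi$ is the average of $M$ independent signs of mean $r$, and $G$ is an independent standard Gaussian.

**Proposition 1.** *Let $\xi$ be an archetype of day $l\le n$. Obtain $\sigma$ by flipping each entry of $\xi$ independently with probability $(1-u)/2$, where $0<u\le1$, and let $c=u/\sqrt{1+\rho}$. As $N\to\infty$, $\xi_i\varphi_i(\sigma)$ converges in law to*

$$\frac{c\,a_{n,l}}{\sqrt\Gamma}\,\bar\chi+\sqrt{c^2v_{n,l}+(1-c^2)V_n}\;G.$$

*Moreover, $N^{-1}\sum_{i\neq k}(J_n)_{ik}^2\to V_n$ in probability.*

The proof is in Appendix A. For a single dreaming matrix, one-step errors were expressed through spectral moments, under a Gaussian approximation, by Agliari, Fachechi, and Luongo (2024).

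**Definition 3.** A number $\kappa\in(0,1)$ is *attainable* in a class of protocols if, for every $\varepsilon>0$, some protocol in the class satisfies

$$a_{n,l}>0,\qquad V_n\le\frac{1-\kappa}{\kappa}\,a_{n,l}^2,\qquad v_{n,l}\le\varepsilon\,a_{n,l}^2\tag{7}$$

for all large $n$ and all $n-d<l\le n$. This notion does not involve $M$ or $r$.

**Lemma 1.** *Let $0<r<1$. Let $\bar\kappa$ be the supremum of the values attainable in a nonempty class of protocols, with $\bar\kappa=0$ if there are none, and suppose that $\bar\kappa<1$. Then $-M^{-1}\log\inf_f\mathcal E(f,M)\to I(r,\bar\kappa)$, where the infimum is over the class. The infimum is positive for every $M$.*

**Proof.** Let $\pi_M(s)=\mathbb P(\bar\chi+\sqrt s\,G<0)$ for $s>0$. Since $\mathbb P(\bar\chi=z)\ge\mathbb P(\bar\chi=-z)$ for $z>0$, the function $\pi_M$ is nondecreasing and at most $1/2$. It is also continuous. By Proposition 1 with $u=1$, and the same inequality,

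$$e_{n,l}=\pi_M\Big(\Gamma\,\frac{v_{n,l}+\rho V_n}{a_{n,l}^2}\Big)\ \text{ if }a_{n,l}>0,\qquad e_{n,l}\ge\tfrac12\ \text{ otherwise}.$$

By (6), the error is always at least $\pi_M(\Gamma\rho\delta)>0$.

Set $s_\kappa=\Gamma\rho(1-\kappa)/\kappa$. If $\kappa$ is attainable, letting $\varepsilon\to0$ in (7) gives $\inf_f\mathcal E(f,M)\le\pi_M(s_\kappa)$ for every $M$.

Conversely, suppose that $\mathcal E(f,M)<\pi_M(s_\kappa)$. Then, for all large $n$ and $n-d<l\le n$, we have $a_{n,l}>0$ and $v_{n,l}+\rho V_n\le\rho\,a_{n,l}^2(1-\kappa)/\kappa$. This implies (7) with $\varepsilon=\rho(1-\kappa)/\kappa$. If it happens for infinitely many $M$, then $\kappa$ is attainable, because $\rho\to0$.

Finally, $Ms_\kappa\to(1-r^2)(1-\kappa)/\kappa$. For fixed $s$, the variable $\bar\chi+\sqrt{s/M}\,G$ is an average of $M$ independent copies of $\chi+\sqrt s\,G$. Cramér's theorem, with the monotonicity of $\pi_M$, gives $-M^{-1}\log\pi_M(s_\kappa)\to I(r,\kappa)$. The claim follows from the continuity of $I$. □

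### 4.2. Construction of optimal protocols

**Proposition 2.** *Every $\kappa\in(0,\kappa_d(\alpha))$ is attainable, with polynomial functions $f_n$.*

**Proof.** For such a $\kappa$, inequality (4) is strict. So there is $\theta>0$ for which the numbers

$$c_i=1-\delta-(i-1)\big(\delta+\min(\delta,\kappa)\big)-i\theta,\qquad1\le i\le d,$$

satisfy $c_d=\kappa$. A *flag* at day $n$ is a chain of projections $C_n^1\ge\dots\ge C_n^d$ in $W^*(h_n)$ with $\tau(C_n^i)\ge c_i$ and $\tau(C_n^d)=\kappa$. We shall make $C_n^i$ almost orthogonal to the data of the last $i$ days.

Fix a small $\varepsilon\in(0,\theta)$ and an integer $n_0\ge1/\delta$, and take $f_n(\lambda)=\lambda$ for $n<n_0$. Then $h_{n_0}=w_1+\dots+w_{n_0}$ has no atoms, by (F1), so it admits a flag. Suppose now that $h_n$ has no atoms and carries a flag. We construct $f_n$ and the next flag.

*Step 1: the target projections.* Write $Z=C_n^d$, $w=w_{n+1}$ and $p=p_{n+1}$, and define

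$$R^1=1-p,\qquad R^{i+1}=Z\wedge(1-p)+(C_n^i-Z)\wedge(1-p)\quad(1\le i<d).$$

These projections decrease with $i$, are orthogonal to $p$, and satisfy $R^{i+1}\le C_n^i$. We have $\tau(R^1)=c_1+\theta$, and by (F2)

$$\tau(R^{i+1})\ge(\kappa-\delta)_++c_i-\kappa-\delta=c_{i+1}+\theta.$$

*Step 2: making the targets almost spectral.* We use two observations. First, let $y\in W^*(h_n)$ be self-adjoint, with eigenprojection $e$ at $\lambda$. Then the eigenprojection of $y+w$ at $\lambda$ is $e\wedge(1-p)$. Indeed it contains this projection, and the two have the same trace by (F1) and (F2).

Second, for a fixed element $e'$, the condition

$$\operatorname{dist}_{\|\cdot\|_2}\big(e',W^*(y+w)\big)<\varepsilon/4\tag{8}$$

is open in $y$ for $\|\cdot\|_2$. This is because Lipschitz functions of $y+w$ are dense in $W^*(y+w)$, and

$$\|g(A)-g(B)\|_2\le\operatorname{Lip}(g)\,\|A-B\|_2\tag{9}$$

for self-adjoint $A,B$.

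We now perturb successively.

- For $y=0$, condition (8) holds for $e'=1-p$.
- Pass to $y=s(1-Z)$, with $s>0$ small enough to preserve that condition. The eigenprojection of $y$ at $0$ is $Z$, so (8) now also holds for $Z\wedge(1-p)$.
- For $i=1,\dots,d-1$ in turn, add $s_i(1-C_n^i)$ to $y$, with $s_i>0$ small enough to preserve all previous conditions. After the $i$th addition, the eigenprojection of $y$ at $s$ is exactly $C_n^i-Z$. So (8) now also holds for $(C_n^i-Z)\wedge(1-p)$.

We may also require $\sum_is_i\le\varepsilon s/2$. Finally, approximate $y$ in $\|\cdot\|_2$ by a nonconstant polynomial $j_n=f_n(h_n)$, closely enough to preserve all the conditions and to have

$$\|j_n/s-(1-C_n^d)\|_2\le\varepsilon.\tag{10}$$

Each $R^i$ is then within $\varepsilon/2$ of $W^*(h_{n+1})$. The element $j_n$ has no atoms, so $h_{n+1}$ has none, by (F1).

*Step 3: the next flag.* Let $g^i$ be the conditional expectation of $R^i$ onto the abelian algebra $W^*(h_{n+1})$, and put $C_{n+1}^i=\mathbf 1[g^i\ge\frac12]$. These projections decrease with $i$, and

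$$\|C_{n+1}^i-R^i\|_2^2=\tau\big(\min(g^i,1-g^i)\big)\le2\tau\big(g^i(1-g^i)\big)=2\|R^i-g^i\|_2^2\le\varepsilon^2.$$

Hence $\tau(C_{n+1}^i)\ge c_i$. Since there are no atoms, we can shrink $C_{n+1}^d$ to trace exactly $\kappa$. The new flag satisfies

$$\|p_{n+1}C_{n+1}^i\|_2\le\varepsilon,\qquad\|(1-C_n^i)C_{n+1}^{i+1}\|_2\le\varepsilon.$$

*Step 4: conclusion.* The second bound gives $\|p_lC_{n+1}^{i+1}\|_2\le\|p_lC_n^i\|_2+\varepsilon$. Iterating, and then using the first bound, we get $\|p_lC_n^d\|_2\le d\varepsilon$ for $n\ge n_0+d$ and $n-d<l\le n$. With (10) and $w_l\le4p_l$, this yields

$$a_{n,l}/s=\kappa+O(\varepsilon),\qquad V_n/s^2=\kappa(1-\kappa)+O(\varepsilon),\qquad v_{n,l}/s^2=O(\varepsilon^2).$$

Here $s$ depends on $n$, but the implied constants do not. So every value below $\kappa$ is attainable, and $\kappa<\kappa_d(\alpha)$ was arbitrary. □

### 4.3. Rigidity of a Hebbian day

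Suppose throughout Sections 4.3–4.5 that $\kappa$ is attainable. A protocol may keep information at arbitrarily fine scales of the spectrum, as the construction above does. To retain all these scales while sending the errors to zero, we take a tracial ultrapower (Sinclair & Smith, 2008, Appendix A).

For each integer $k$, choose a protocol that satisfies (7) with $\varepsilon=1/k$ from some day $n_k$ on, and relabel its day $n_k+n$ as day $n$. A superscript $k$ will refer to this protocol. Fix a nonprincipal ultrafilter, and take all limits in $k$ along it. Let $\mathcal M$ be the algebra of norm-bounded sequences $(z^k)$, modulo those with $\lim\|z^k\|_2=0$. It is a von Neumann algebra with trace $\lim\tau(z^k)$.

Let $\mathcal A_n\subset\mathcal M$ consist of the sequences whose $k$th term lies in the algebra generated by all the data up to day $n$. Let $\mathcal D_n\subset\mathcal A_n$ consist of those whose $k$th term lies in $W^*(h_n^k)$. Projections in these algebras are represented by sequences of projections, and conditional expectations act term by term.

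We write $p_n=(p_n^k)$. Freeness passes to the limit, so $p_{n+1}$ is free from $\mathcal A_n$. Facts (F2) and (F3) give

$$\tau\big(e\wedge(1-p_{n+1})\big)=(\tau(e)-\delta)_+\quad\text{for projections }e\in\mathcal A_n,\tag{11}$$

$$p_n\wedge(1-p_{n+1})=p_{n+1}\wedge(1-p_n)=0,\tag{12}$$

$$E_{\mathcal A_m}(\mathcal D_n)\subset\mathcal D_m\quad\text{for }m\le n.\tag{13}$$

For (13) we used that $h_n^k$ lies in the algebra generated by $h_m^k,w_{m+1}^k,\dots,w_n^k$. Iterating (11) shows that

$$\text{no nonzero projection is orthogonal to }\lceil1/\delta\rceil\text{ consecutive }p_l.\tag{14}$$

A sequence $(y^k)$ that is bounded only in $\|\cdot\|_2$ defines, by the Riesz representation theorem, an element $y\in L^2(\mathcal M)$ through $\tau(yz)=\lim\tau(y^kz^k)$ for $z\in\mathcal M$. This assignment respects adjoints, positivity, the trace, and multiplication on either side by bounded sequences. Also $\|y\|_2\le\lim\|y^k\|_2$.

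For $n\ge d$, apply it to

$$T_n^k=1-\frac{(j_n^k)^\circ}{a_{n,n}^k}.$$

By (7), we obtain a self-adjoint $T_n\in L^2(\mathcal D_n)$ with $\tau(T_n)=1$ and $\|T_n\|_2^2\le1/\kappa$.

Let $n-d<l\le n$. By (6) and (7), the ratio $a_{n,l}^k/a_{n,n}^k$ is bounded; call its limit $\lambda_l$. The last condition in (7), with $w_l\ge(1-\sqrt\delta)^2p_l$, gives $T_np_l=(1-\lambda_l)p_l$. In particular $T_np_n=0$, and so $p_nT_n=0$. Multiplying on the left by $p_n$ gives $(1-\lambda_l)p_np_l=0$. Since $\tau(p_np_l)\ge\delta^2$, we conclude that $\lambda_l=1$ and $T_np_l=0$.

Let $Z_n\in\mathcal D_n$ be the support projection of $T_n$. This is the pool of Section 3.2. From $1=\tau(T_nZ_n)^2\le\tau(Z_n)/\kappa$ we get

$$\tau(Z_n)\ge\kappa,\qquad Z_np_l=0\quad\text{for }n-d<l\le n.\tag{15}$$

**Lemma 2.** *Let $n\ge d$, and let $C\in\mathcal D_{n+1}$ be a projection with $Cp_n=Cp_{n+1}=0$. Then $C$ commutes with $T_n$ and with its spectral projections.*

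**Proof.** Represent $C$ by projections $C^k\in W^*(h_{n+1}^k)$, and set

$$K^k=T_n^k-\frac{w_{n+1}^k}{a_{n,n}^k},\qquad Q^k=1-(C^k\vee p_{n+1}^k).\tag{16}$$

The element $K^k$ is a decreasing affine function of $h_{n+1}^k$, so it commutes with $C^k$. Since $Q^kw_{n+1}^k=0$ and $Q^kC^k=0$,

$$Q^kT_n^kC^k=Q^kK^kC^k=Q^kC^kK^k=0.$$

The projection $Q=(Q^k)$ is orthogonal to $C$ and to $p_{n+1}$, and its trace is at least $1-\tau(C)-\delta$. Hence $Q=1-C-p_{n+1}$, and $QT_nC=0$ becomes

$$T_nC=CT_nC+p_{n+1}T_nC.$$

Multiply on the left by $p_n$. Since $p_nT_n=0$ and $p_nC=0$, we get $p_np_{n+1}T_nC=0$. So the range projection of $p_{n+1}T_nC$ lies under $p_{n+1}\wedge(1-p_n)$, which is zero by (12). Thus $T_nC=CT_nC$, and taking adjoints gives $CT_n=T_nC$. Conjugation by the unitary $2C-1$ then fixes $T_n$, and hence fixes its spectral projections. □

### 4.4. Optimality

**Proposition 3.** *If $\kappa$ is attainable, then $\kappa\le\kappa_d(\alpha)$.*

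**Proof.** We first find a night on which the pool is refilled. We claim that there is $n\ge2d$ such that

$$Z_n\not\le Z_m\quad\text{for all }m\text{ with }n-d<m<n.\tag{17}$$

Otherwise every $Z_n$ with $n\ge2d$ lies under some such $Z_m$. By (15) and induction on $n$, it is then orthogonal to $p_l$ for all $2d\le l\le n$. For large $n$ this contradicts (14).

Fix $n$ as in (17). For $n-d<m\le n$, let $C_m$ be the support of $E_{\mathcal A_m}(Z_m+\dots+Z_n)$. By (13), $C_m\in\mathcal D_m$. A projection of $\mathcal A_m$ is orthogonal to $C_m$ exactly when it is orthogonal to all of $Z_m,\dots,Z_n$. So $C_m$ is the smallest projection of $\mathcal A_m$ that dominates them. With (15), it follows that

$$C_n=Z_n,\qquad C_{m+1}\le C_m,\qquad C_mp_l=0\quad\text{for }n-d<l\le m.$$

Let $n-d<m<n$. By Lemma 2, $C_{m+1}$ commutes with $Z_m$. It is therefore the sum of two projections,

$$C_{m+1}Z_m\le Z_m\wedge(1-p_{m+1}),\qquad C_{m+1}(1-Z_m)\le(C_m-Z_m)\wedge(1-p_{m+1}).$$

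The second is nonzero, since otherwise $Z_n\le C_{m+1}\le Z_m$, against (17). Hence (11) forces $\tau(C_m-Z_m)>\delta$, and gives

$$\tau(C_{m+1})\le(\tau(Z_m)-\delta)_++\tau(C_m)-\tau(Z_m)-\delta\le\tau(C_m)-\delta-\min(\delta,\kappa).$$

Sum these $d-1$ inequalities, and use $\tau(C_{n-d+1})\le1-\delta$ and $\tau(C_n)\ge\kappa$. The result is (4). □

**Proof of Theorem 1.** Propositions 2 and 3 give $\bar\kappa=\kappa_d(\alpha)$ for the class of all protocols, and Lemma 1 gives the exponent. The asymptotics of $M_c(\varepsilon)$ follow, because $\mathcal E^*(M)>0$ for every $M$. □

**Proof of Corollary 1.** For $r=1$, the limiting field in Proposition 1 is $a_{n,l}+\sqrt{v_{n,l}}\,G$. If some $\kappa>\gamma^2/(1+\gamma^2)$ is attainable, then (7) keeps $\gamma\sqrt{V_n}/a_{n,l}$ bounded away from $1$ from below, while $v_{n,l}/a_{n,l}^2$ is arbitrarily small. So $\gamma$ is sustainable.

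Conversely, suppose that $V_n>0$ and $\mathbb P(a_{n,l}+\sqrt{v_{n,l}}\,G<\gamma\sqrt{V_n})\le\varepsilon<1/2$. Then $a_{n,l}\ge\gamma\sqrt{V_n}$ and $v_{n,l}\le a_{n,l}^2/z_\varepsilon^2$, where $\mathbb P(G>z_\varepsilon)=\varepsilon$. Thus, if $\gamma$ is sustainable, $\gamma^2/(1+\gamma^2)$ is attainable. Propositions 2 and 3 complete the proof. □

### 4.5. Order-preserving sleep cannot refill the pool

**Proposition 4.** *If $d\ge2$, no $\kappa>0$ is attainable by order-preserving protocols.*

**Proof.** Suppose otherwise, and carry out the construction of Section 4.3 with order-preserving protocols. Let $Z_n^+=\mathbf 1[T_n>0]$. It is nonzero because $\tau(T_n)=1$. We shall prove that $Z_{n+1}^+\le Z_n^+$ for all $n\ge d$. By (15), $Z_n^+$ is then orthogonal to $p_1,\dots,p_n$, which contradicts (14) for large $n$.

Put $C=Z_{n+1}^+$. Since $d\ge2$, it is orthogonal to $p_n$ and $p_{n+1}$, so by Lemma 2 it commutes with $T_n$. With $K^k$ as in (16), order preservation means that $T_{n+1}^k=g_k(K^k)$ for a nondecreasing function $g_k$.

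For $t>0$ let $\Pi_t^k=\mathbf 1[K^k>t]$ and $\Pi_t=(\Pi_t^k)\in\mathcal D_{n+1}$. We have $T_{n+1}^k\ge g_k(t)$ on $\Pi_t^k$, and $T_{n+1}^k\le g_k(t)$ on its complement. So $\Pi_t\le C$ if $\lim g_k(t)\in(0,\infty]$, and $C\le\Pi_t$ otherwise. This leaves two cases.

*Case 1: $C\le\Pi_t$ for some $t>0$.* Since $T_n^k\ge K^k$, we have $\Pi_tT_n\Pi_t\ge t\Pi_t$, and hence $CT_nC\ge tC$. As $C$ commutes with $T_n$, this gives $C\le Z_n^+$, as required.

*Case 2: $\Pi_t\le C$ for all $t>0$.* We show that this is impossible. For a given $t$, we may represent $C$ by projections $C^k\ge\Pi_t^k$. With $Q^k$ as in (16),

$$Q^kT_n^kQ^k=Q^kK^kQ^k\le t\,Q^k.$$

The limit $Q=1-C-p_{n+1}$ does not depend on $t$, so $QT_nQ\le0$.

Let $U=Z_n^+(1-C)$. This is a projection orthogonal to $p_n$. It is nonzero, because $\tau(Z_n^+p_{n+1})=\delta\,\tau(Z_n^+)>0$ whereas $Cp_{n+1}=0$. The projection

$$S=(U+p_n)\wedge(1-p_{n+1})$$

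has trace at least $\tau(U)+\delta+(1-\delta)-1>0$, and it lies under $Q$. Since $T_np_n=0$,

$$S(T_nU)S=ST_nS\le0.$$

But $T_nU$ is positive with support $U$, so $US=0$. Hence $S\le p_n\wedge(1-p_{n+1})=0$, a contradiction. □

**Proof of Theorem 2.** Apply Lemma 1 with $\bar\kappa=0$. It follows that $M_c^\uparrow(\varepsilon)/\log(1/\varepsilon)\to\infty$, and Theorem 1 then gives $S(\varepsilon)\to1$. □

### 4.6. Analysis of the explicit rule

The bookkeeping of discarded modes below resembles that of the Frequent Directions sketch (Liberty, 2013). The additional feature here is that each pattern is stored together with a mirror image, which accounts for the factor two.

**Proof of Theorem 3.** (a) Define

$$Y_n=\langle H_n\rangle,\qquad P_n=\mathbf 1[Y_n>y],\qquad\Delta_n=Y_n(1-P_n),\qquad B_n=q(Y_n-\Delta_n),$$

all equal to zero for $n=0$. Then $J_n=\Lambda P_n+B_n$ and $0\le\Delta_n\le y$, and $B_n$ commutes with $P_n$.

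Assume inductively that $0\le Y_{n-1}\le R$. Write $P=P_{n-1}$ and $A=B_{n-1}+W_n$, so that $0\le A\le qR+L=R$. By Weyl's inequalities, the spectrum of $H_n=\Lambda P+A$ lies in $[0,R]\cup[\Lambda,\Lambda+R]$, and $\Lambda\ge8R$. Hence $0\le Y_n\le R$, which continues the induction. It also gives $\|J_n/\Lambda-P_n\|\le qR/\Lambda\le q^D$.

Let $P'$ be the spectral projector of $H_n$ on the upper interval. The $\sin\theta$ theorem (Davis & Kahan, 1970) gives $\|P-P'\|\le R/(\Lambda-R)\le2R/\Lambda$. Moreover,

$$Y_n=H_n-\Lambda P'=A+\Lambda(P-P').$$

Introduce the reflections $O=2P-1$ and $O'=2P'-1$. Since $Y_n=O'Y_nO'$, averaging the last identity with its conjugate by $O'$ gives

$$Y_n=\tfrac12(A+O'AO')-\Lambda O'(P-P')^2.$$

Therefore

$$\big\|Y_n-\tfrac12(A+OAO)\big\|\le2R\|P-P'\|+\Lambda\|P-P'\|^2\le\frac{8R^2}{\Lambda}=\frac{(1-q)y}{2}.$$

Now $\frac12(A+OAO)=qY_{n-1}-q\Delta_{n-1}+\widetilde W_n$, where $\widetilde W_n=\frac12(W_n+OW_nO)$ has rank at most $2b$ and norm at most $L$. Summing this recursion, we obtain

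$$F_n-\frac{y}{1-q}\le Y_n\le F_n+\frac y2,\qquad F_n=\sum_{i=0}^{n-1}q^i\,\widetilde W_{n-i}.\tag{18}$$

The terms of $F_n$ with $i\ge D$ have total norm at most $Rq^D=y/2$. The others have total rank at most $2bD$. By the upper bound in (18), at most $2bD$ eigenvalues of $Y_n$ exceed $y$. This is the rank bound.

On the range of $1-P_n$ we have $Y_n\le y$. The lower bound in (18) then gives $\|(1-P_n)F_n(1-P_n)\|\le2y/(1-q)$. Since $F_n\ge\frac12q^{d-1}W_l$ for each of the last $d$ days, the last inequality of (a) follows.

(b) The function $f$ has finitely many discontinuities, none of them at zero. Also $f(0)=0$, and each nonzero value has finitely many preimages. By (F1) and induction, $h_n$ and $j_n$ have no atom other than zero. So $f$ defines a protocol.

The proof of (a) applies to $w_n,h_n,j_n$, with the trace of the support in place of the rank. It gives $z_n:=\tau(1-P_n)\ge1-2\alpha$ and, as $q\to0$, uniformly in $n\ge d$ and $n-d<l\le n$,

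$$a_{n,l}/\Lambda=z_n+O(q),\qquad V_n/\Lambda^2=z_n(1-z_n)+O(q),\qquad v_{n,l}/\Lambda^2=O(q).$$

So every $\kappa<1-2\alpha$ is attainable by the rules (5), and Lemma 1 concludes the proof. □

## 5. Conclusions

*On the benefits of sleep in a lifelong setting.* The economy of data that comes from one sleep can be kept for a whole life, up to a factor bounded independently of the retention time, exactly when the load is below one half. At any load, exponential decay of the error requires sleep to reorder the synaptic modes, by erasing some strong ones while it strengthens some weak ones. No choice of sleeping times lets the usual dreaming flow do this.

*On generalization to new examples.* Proposition 1 also covers an unseen example of quality $u<1$ used as a cue. For the protocols of Proposition 2, as $M\to\infty$ and $\varepsilon\to0$, its error after one update tends to

$$\mathbb P\Big(G>u\sqrt{\frac{\kappa}{(1-\kappa)(1-u^2)}}\Big).$$

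For $u$ near one this is far below the initial error $(1-u)/2$.

The theory has three limitations. First, the error is that of a single update. We do not analyze the end point of the iterated dynamics, which is the criterion used by Agliari, Alemanno, et al. (2024). Second, Theorems 1 and 2 let $N\to\infty$ with the protocol fixed, and only Theorem 3(a) is a statement at finite size. Third, the lower bounds assume Hebbian days and spectral nights. They do not cover synaptic clipping, unlearning of individual attractors, or error-driven learning while awake. It remains open whether a biologically plausible non-spectral sleep can move the transition beyond $\alpha=1/2$.

## Appendix A. Proof of Proposition 1

*Step 1: entries of words.* A *word* is a product of matrices among $W_1,\dots,W_n$, possibly empty. Fix one class mean $x$, and mark with a minus sign the matrices computed without it. For any word $A$, expansion gives a finite sum

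$$A-A^-=\frac1N\sum g\;Bxx^{\mathsf T}B'.\tag{A.1}$$

Here $B,B'$ are words that do not involve $x$, and each $g$ is a product of forms $x^{\mathsf T}B''x/N$ with such words $B''$.

Given the other patterns, $(Bx)_i$ is a sum of independent bounded centered terms, with variance at most $\|B\|^2$. So $g$, $(Bx)_i$ and $(x^{\mathsf T}B')_k$ are bounded in every $L^p$. Each entry of $A-A^-$ is therefore $O(1/N)$ in $L^4$. Revealing the $O(N)$ patterns one at a time and applying Burkholder's inequality, we get

$$\|A_{ik}-\mathbb EA_{ik}\|_{L^4}=O(N^{-1/2}).$$

Reversing the sign of neuron $i$ in all patterns shows that $\mathbb EA_{ik}=0$ for $i\ne k$. Exchangeability gives $\mathbb EA_{ii}=N^{-1}\mathbb E\operatorname{tr}A$. Writing $\tau(A)$ for the limiting normalized trace, we obtain, for every polynomial $A$,

$$A_{ii}\to\tau(A)\ \text{ in }L^4,\qquad\mathbb E\sum_{k\ne i}A_{ik}^4=O(1/N).\tag{A.2}$$

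The same holds for $A^-$.

*Step 2: polynomial couplings.* Suppose that $J=J_n$ is a symmetric polynomial in $W_1,\dots,W_n$. The statement on $V_n$ follows from (A.2).

Let $x$ be the class mean of $\xi$. The pairs $(x_k,\sigma_k)$ are independent and centered, with unit variances and covariance $c$. Hence $x^{\mathsf T}B'\sigma/N\to c\,\tau(B')$ in probability, and each $g$ converges to a constant. By (A.1), there is a polynomial $Q$ in the matrices without $x$, not depending on $u$, such that

$$(J\sigma)_i=(J^-\sigma)_i+c\,(Qx)_i+o_{\mathbb P}(1).$$

Removing the diagonal and using (A.2),

$$\varphi_i(\sigma)=c\,\tau(Q)\,x_i+\sum_{k\ne i}\big(J^-_{ik}\sigma_k+c\,Q_{ik}x_k\big)+o_{\mathbb P}(1).$$

Given the other patterns, the terms of the sum are independent, centered, and independent of $(\xi_i,x_i)$. Their total variance is

$$(1-c^2)\sum_{k\ne i}(J^-_{ik})^2+c^2\sum_{k\ne i}(J^-+Q)_{ik}^2.$$

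Since $\sum_{k\neq i}A_{ik}^2=(AA^{\mathsf T})_{ii}-A_{ii}^2$, by (A.2) this converges to $(1-c^2)V_n+c^2v'$ for a constant $v'$. The fourth-moment bound in (A.2) is Lyapunov's condition, so the sum is asymptotically Gaussian. As $\xi_ix_i$ has the law of $\bar\chi/\sqrt\Gamma$, it remains to show that $\tau(Q)=a_{n,l}$ and $v'=v_{n,l}$.

Repeat the computation with $x$ in place of $\sigma$, so that $c=1$. It shows that $\psi_i=((J-\tau(j_n))x)_i$ converges in law, jointly with $x_i$, to $\tau(Q)x_i+\sqrt{v'}\,G$. By (A.1), $\psi_i$ is bounded in $L^4$, so second moments converge. On the other hand, exchangeability of the neurons and of the patterns of day $l$ gives

$$\mathbb E\,x_i\psi_i=\frac1b\,\mathbb E\operatorname{tr}\big[(J-\tau(j_n))W_l\big]\to a_{n,l},\qquad\mathbb E\,\psi_i^2=\frac1b\,\mathbb E\operatorname{tr}\big[(J-\tau(j_n))^2W_l\big]\to a_{n,l}^2+v_{n,l}.$$

This identifies both constants.

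*Step 3: general protocols.* For matrices, let $\|\cdot\|_2$ be the Frobenius norm divided by $\sqrt N$. We claim that, for every $\varepsilon>0$, there is a symmetric polynomial $A$ such that $\|j_n-A(w)\|_2\le\varepsilon$ and, with probability tending to one, $\|J_n-A(W)\|_2\le\varepsilon$.

Suppose this holds for $J_{n-1}$, and hence for $H_n$. By the Hoffman–Wielandt inequality, the spectral law of $H_n$ converges to that of $h_n$. The norm of $H_n$ is bounded with probability tending to one. Since $f_n$ is locally bounded and almost everywhere continuous, we can replace it by a Lipschitz function, with small $\|\cdot\|_2$ error for both $H_n$ and $h_n$. By (9), we can then replace $H_n$ and $h_n$ by a sufficiently close polynomial. Finally, we approximate the Lipschitz function by a polynomial, uniformly on a large interval. This proves the claim by induction.

The $N\times b$ matrix whose columns are the cues of day $l$ has independent uniform signs as entries. Its squared norm is therefore at most $4N$ with probability tending to one. So replacing $J_n$ by $A(W)$ changes the fields by $O(\varepsilon^2)$ in mean square over neurons and archetypes. By exchangeability, it changes each given field by an amount that is small in probability. The quantities $a_{n,l}$, $v_{n,l}$, $V_n$ and $N^{-1}\sum_{i\ne k}J_{ik}^2$ are continuous for $\|\cdot\|_2$. Letting $\varepsilon\to0$ in Step 2 completes the proof. □
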